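\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Large Must a Pilot Be?\\ Minimax Regret in the Choice of Covariate-Adaptive Designs}
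\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a pilot must be to choose the design of a main wave of $n$ units that is blocked, matched or balanced on covariates. We consider designs with unbiased linear estimators and bounded worst-case variance, an i.i.d.\ pilot of size $m$, a known covariate distribution with finite support, and outcomes restricted only by fixed moment bounds. For every finite menu in which each design is sometimes best by a margin, we determine the minimax regret up to constants. It is $m^{-1/2}$ plus a quantity defined by convex programs that require no outcome data. A pilot much larger than $\sqrt n$ suffices for every menu of fixed size, and this order is necessary for choosing the treated share in finely matched blocks. For some covariate distributions, no two-wave procedure with $m=o(\sqrt n)$ has smaller asymptotic worst-case regret than the balanced allocation. Running the pilot in matched pairs removes the dependence on $n$ for block designs. For some other designs, even a sequentially chosen pilot needs order $\sqrt{n/\log n}$ units.
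\end{abstract}

\noindent{\it JEL Classification:} C21, C44, C90

\noindent{\it Keywords:} Experiment design, pilot studies, Neyman Allocation, minimax regret

\section{Introduction}

Two-wave experiments use a pilot to choose the design of a larger main wave. The leading example is the Neyman Allocation \citep{neyman}, which gives more units to the noisier arm. Guarantees for such procedures usually let the pilot size $m$ tend to infinity with the outcome distribution held fixed. \citet{cairafi} fix $m$ instead. They show that the feasible Neyman Allocation (FNA) can then be less precise than balanced randomization, especially when kurtosis is high. They also warn that a large pilot can be effectively small once the design conditions on many covariates. Neither asymptotic framework says where the boundary between small and large pilots lies. In this paper, we locate it.

Without covariates, the pilot has two variances to estimate, and the main-wave size $n$ plays no role. With covariates, the relevant variances are those that the main-wave design will leave unexplained. A main wave of $n$ units can balance features far too fine for the pilot to estimate. The pilot must therefore predict how well a much larger experiment will control for a regression function that the pilot itself cannot learn.

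We study this problem for designs whose estimator is linear in the outcomes, is unbiased, and has worst-case variance of order $1/n$. Examples include stratified randomization, matched tuples, rerandomization and the Gram--Schmidt walk. The experimenter knows the covariate distribution, observes an i.i.d.\ pilot, and picks one design from a finite menu. Outcomes have conditional second moments at most $1$ and fourth moments at most $\kappa$. Regret is $n$ times the excess variance over the best design on the menu.

Our main result, Theorem \ref{thm:main}, gives the minimax regret of each menu. Every design has a kernel $K_d$ that describes how it correlates the weights of different units. If each design is best by some margin for some outcome distribution, then for fixed $\kappa$ the minimax regret is of order
\begin{equation}\label{eq:intro}
\frac{1}{\sqrt m}+\max_{d,d'}\;\min_{L}\Big\{\|K_d-K_{d'}-L\|_{\square}+\frac{\|L\|_2}{m}\Big\},
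\end{equation}
where $\|\cdot\|_\square$ is the cut norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The constants depend on the number of designs, the margin and the variance bound. They do not depend on $m$, $n$ or the covariate distribution. The first term corresponds to the estimation noise studied by \citet{cairafi}. The second is a separate obstacle, which is present even for bounded outcomes.

This leads to a square-root law. If the menu has $D$ degrees of freedom, regret is at most of order $\sqrt{\kappa D/m}+\sqrt{Dn}/m$. While it is below one, this bound is attained by the choice of treated shares in $D$ strata (Theorem \ref{thm:root}). It is also attained, for a single treated share, by every sufficiently fine blocking algorithm (Corollary \ref{cor:block}). Below the threshold, the case for balanced randomization extends well beyond the FNA. For any $m=o(\sqrt n)$, there are covariate distributions under which ignoring the pilot and treating half of the units is asymptotically minimax regret among all two-wave procedures, linear or not (Theorem \ref{thm:useless}).

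Our lower bounds take the worst case over regression functions, so a researcher who is willing to assume smoothness may need a smaller pilot. Our upper bounds do not cover estimators that are nonlinear in the outcomes. Except in Theorem \ref{thm:useless}, we identify orders of magnitude and not constants.

Pilot-based designs with covariates are developed by \citet{hhk}, \citet{bai}, \citet{tabord} and \citet{cyt}, and \citet{armstrong} gives efficiency bounds for them. The closest finite-sample work is \citet{yamin}, who constructs a rule attaining the minimax regret rate for the treated share and extends it to multiple arms and given strata. There, the loss depends on a low-dimensional vector of variances. \citet{viviano} bounds the regret of two-wave network experiments, given a rate at which the pilot estimates the variance and covariance functions. \citet{zhao} recommends a first stage of order $\sqrt n$ without covariates, but for a different reason: it balances estimation error against the units spent on the first stage. To our knowledge, no earlier work gives matching upper and lower bounds for general covariate-adaptive designs.

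Our methods come from the estimation of quadratic functionals \citep{bickelritov,robins,comminges}. Square-root thresholds are known in related problems. \citet{kong} estimate the variance explained by a linear model in $r$ isotropic covariates from order $\sqrt r$ observations, and \citet{leebarber} find such a threshold for distribution-free inference with discrete covariates. \citet{aaronson} and \citet{bravyi} study square-root query bounds for bounded quadratic forms. What we add is a lower bound that matches the upper bound for each individual kernel, with no structure imposed on it. It combines convex duality, in the spirit of \citet{donoholiu}, with devices from proofs of Grothendieck's inequality \citep[see][]{alonnaor}. It shows that quadratic statistics use the pilot optimally up to constants, which is not true of quadratic functionals over every parameter space \citep{cailow}.

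Section \ref{sec:frame} sets up the problem and Section \ref{sec:toy} works through a toy example. Section \ref{sec:theory} states the main results. Section \ref{sec:sol} considers an unknown covariate distribution and other ways to sample the pilot. Section \ref{sec:conc} concludes. Proofs are in the appendix.

\section{Framework}\label{sec:frame}

A unit has covariates $X$ and potential outcomes $(Y(0),Y(1))$. The estimand is $\theta=\E[Y(1)-Y(0)]$. The covariates have a known distribution $P$ with finite support $\cX$, which one may think of as a census. No constant below depends on the size of $\cX$. The conditional distribution $F$ of the outcomes given $X$ is unknown.

\begin{assumption}\label{as:mom}
For some $\kappa\ge1$, $F$ belongs to the class $\cF(\kappa)$ of distributions with $\E[Y(a)^2\mid X]\le1$ and $\E[Y(a)^4]\le\kappa$ for $a\in\{0,1\}$.
\end{assumption}

The first bound fixes the scale, and $\kappa$ plays the role of kurtosis.

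\begin{assumption}\label{as:waves}
The pilot and the main wave are independent i.i.d.\ samples of sizes $m\ge2$ and $n\ge2$. Each pilot unit is assigned to an arm $\widetilde A_i$ by a fair coin. The experimenter observes $Z_i=(\widetilde X_i,\widetilde A_i)$ and $\widetilde Y_i=\widetilde Y_i(\widetilde A_i)$.
\end{assumption}

A \emph{design} $d$ maps the main-wave covariates $\bX=(X_1,\dots,X_n)$ to a distribution of assignments $A_i$ and weights $w_i$. These are drawn independently of the potential outcomes given $\bX$. The estimator is $\widehat\theta_d=n^{-1}\sum_i w_iY_i(A_i)$. Write $W_{ia}=w_i\ind\{A_i=a\}$, and let $Q_d(\bX)$ be the $2n\times2n$ covariance matrix of $(W_{ia})$ given $\bX$.

\begin{assumption}\label{as:design}
Each design satisfies $\E[W_{i1}\mid\bX]=1$, $\E[W_{i0}\mid\bX]=-1$ and $\|Q_d(\bX)\|_\op\le\Lambda$ for all $i$ and $\bX$.
\end{assumption}

The first two conditions make the estimator unbiased. The third bounds its worst-case variance and is the robustness measure of \citet{harshaw}. The following designs, with inverse probability weights, are covered.

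\begin{itemize}
\item \textbf{Independent Assignment:} Units are treated independently with probabilities in $[\epsilon,1-\epsilon]$ that may depend on $X$. Here $\Lambda=1/\epsilon$.

\item \textbf{Covariate Balancing:} Each unit is treated with probability $1/2$, and the signs $2A_i-1$ have a covariance matrix with bounded norm. This includes symmetric rerandomization with acceptance probability bounded below, and the Gram--Schmidt walk with a fixed robustness parameter.

\item \textbf{Block Designs:} An arbitrary algorithm uses $\bX$ to form disjoint blocks of size $k\ge3$, possibly leaving some units out. For $p\in\{1/k,\dots,(k-1)/k\}$, a random set of $pk$ units in each block is treated. Units left out are treated independently with probability $p$. Here we may take $\Lambda=2k$. If no unit is left out, the estimator is the difference in means.
\end{itemize}

For a block design, let $I$ be a uniformly chosen unit and, if $I$ is blocked, let $I'$ be a uniformly chosen other member of its block. We show in Appendix \ref{app:var} that
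\begin{equation}\label{eq:block}
n\Var(\widehat\theta_p)=\frac{s^2(1)}{p}+\frac{s^2(0)}{1-p}+\text{a term free of }p,
\end{equation}
where $s^2(a)=\E[Y_I(a)^2-\ind\{I\text{ blocked}\}Y_I(a)Y_{I'}(a)]$. Choosing $p$ is thus Neyman's problem, posed for the variances that blocking leaves unexplained.

Let $V_d(F)=n\Var_F(\widehat\theta_d)$. If a rule $\widehat d$ uses the pilot to select the design, the resulting estimator is unbiased and its variance is $\E_F[V_{\widehat d}(F)]/n$.

\begin{definition}
The minimax regret of a finite menu of designs $\cD$ is
\[
\cR_m(\cD)=\inf_{\widehat d}\;\sup_{F\in\cF(\kappa)}\Big\{\E_F[V_{\widehat d}(F)]-\min_{d\in\cD}V_d(F)\Big\},
\]
where the infimum is over all possibly randomized functions of the pilot with values in $\cD$.
\end{definition}

\section{Toy Example}\label{sec:toy}

Let $X$ be uniform on $J$ cells, with $J$ much smaller than $n$, and form blocks of four within cells. In one arm, outcomes are independent random signs. In the other, nature draws one random sign for each cell, and all units in the cell share it. The experimenter does not know which arm is which.

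Both arms have variance close to one when $J$ is large. After blocking, however, $s^2(a)=1$ in the noisy arm and $s^2(a)\le3J/n$ in the other. Up to $O(J/n)$ and a common term, assigning three, two or one of every four units to the noisy arm gives a variance of $4/3$, $2$ or $4$. There is much to gain from identifying that arm.

Now suppose that no two pilot units share both a cell and an arm. Then the pilot outcomes are independent random signs, whichever arm is noisy. A coincidence has probability at most $m(m-1)/(4J)$, so a pilot with $m\ll\sqrt J$ is almost always uninformative. Moving away from balance then yields an average variance of $8/3$ in place of $2$. On the other hand, a moderate number of coincidences reveals the noisy arm. The pilot needs order $\sqrt J$ units, although estimating the cell means would take order $J$.

In this example, information comes from pairs of pilot units. The next section shows that pairs carry the relevant information, up to constants, for every menu of designs.

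\section{Theoretical Results}\label{sec:theory}

Let $(Z,Y)$ and $(Z',Y')$ be independent pilot observations. For $z=(x,a)$, write $\mu(z)=\E[Y(a)\mid X=x]$. For functions of $z$, let $\ip fh=\E[f(Z)h(Z)]$, with norm $\|\cdot\|_2$. A kernel $K$ acts by $(Kf)(z)=\E[K(z,Z')f(Z')]$. Besides its operator norm $\|K\|_\op$, we use
\[
\|K\|_2=\big(\E[K(Z,Z')^2]\big)^{1/2},\qquad \|K\|_\square=\max_{|f|\le1,\,|h|\le1}\ip f{Kh}.
\]
Throughout, $C$ and $c$ denote positive constants. They are absolute unless we state what they depend on.

\subsection{The Variance of a Design}

For $z=(x,a)$ and $z'=(x',b)$, define
\[
g_d(z)=\frac2n\sum_i\E[Q_{d,ia,ia}+1\mid X_i=x],\qquad
K_d(z,z')=\frac4n\sum_{i\ne j}\E[Q_{d,ia,jb}\mid X_i=x,X_j=x'].
\]
Both can be computed before the pilot is run.

\begin{proposition}\label{prop:var}
Under Assumptions \ref{as:mom}--\ref{as:design},
\[
V_d(F)=\E[g_d(Z)Y^2]+\ip\mu{K_d\mu}-\theta^2.
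\]
The kernel $K_d$ is symmetric, $0\le g_d\le4\Lambda$, $\|K_d\|_\op\le2\Lambda$ and $\|K_d\|_2\le\Lambda\sqrt{8n}$.
\end{proposition}

The term $\theta^2$ is common to all designs. To compare designs, it is therefore natural to use statistics of the form
\begin{equation}\label{eq:U}
\widehat U(g,L)=\frac1m\sum_i g(Z_i)\widetilde Y_i^2+\frac1{m(m-1)}\sum_{i\ne j}L(Z_i,Z_j)\widetilde Y_i\widetilde Y_j.
\end{equation}

\subsection{What Can a Pilot Achieve for a Given Menu?}

\begin{definition}
For a symmetric kernel $K$ and a menu $\cD$, let
\[
\Psi_m(K)=\min_L\Big\{\|K-L\|_\square+\frac{\|L\|_2}{m}\Big\},\qquad
\Psi_m(\cD)=\max_{d,d'\in\cD}\Psi_m(K_d-K_{d'}).
\]
A design $d$ is \emph{best by margin} $\gamma$ at $F$ if $V_e(F)-V_d(F)\ge\gamma$ for every other $e\in\cD$.
\end{definition}

The kernel $L$, which may be taken symmetric, is the part of $K$ that one tries to estimate. Doing so adds noise of order $\|L\|_2/m$, and ignoring the rest adds a bias of at most $\|K-L\|_\square$. Our main result says that no use of the pilot improves on this trade-off by more than a constant.

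\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:mom}--\ref{as:design}, let $\cD$ contain $N\ge2$ designs.
\begin{enumerate}
\item[(i)] A rule based on the statistics \eqref{eq:U} gives
\[
\cR_m(\cD)\le CN\Lambda\big\{\Psi_m(\cD)+\min(1,\sqrt{\kappa/m})\big\}.
\]
\item[(ii)] Suppose that each design is best by margin $\gamma>0$ at some $F\in\cF(\kappa)$. Then
\[
\cR_m(\cD)\ge c\big\{\Psi_m(\cD)+m^{-1/2}\big\},
\]
where $c$ depends only on $N$, $\Lambda$ and $\gamma$. This holds even if outcomes are known to lie in $[-1,1]$.
\item[(iii)] If the distributions in (ii) can be chosen with $\mu=0$, then over $\cF(\kappa)$ the lower bound holds with $\min(1,\sqrt{\kappa/m})$ in place of $m^{-1/2}$.
\end{enumerate}
\end{theorem}

Consider a sequence of problems satisfying the condition in (ii), with $N$, $\Lambda$, $\gamma$ and $\kappa$ fixed. The pilot can match the infeasible choice uniformly over outcome distributions if and only if $m\to\infty$ and $\Psi_m(\cD)\to0$. In this sense, $\Psi_m$ tells the researcher whether a pilot is large or small for the designs under consideration.

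\begin{remark}
Some condition like the margin is needed, since a menu with a uniformly best design has zero regret. For the choice of $p$ in a block design, the condition in (iii) always holds. Take outcomes independent of $X$, with mean zero and standard deviations $p$ under treatment and $1-p$ under control. By \eqref{eq:block}, any other share $q$ has excess variance $(q-p)^2/\{q(1-q)\}\ge4/k^2$.
\end{remark}

\subsection{How Large Must the Pilot Be?}

Taking $L=K$ and using Proposition \ref{prop:var} shows that $\Psi_m(\cD)\le C\Lambda\sqrt n/m$ for every menu. To handle menus with many designs, define the \emph{dimension} of $\cD$ as the dimension of the linear span of the functions $Q_d(\cdot)-Q_{d'}(\cdot)$, for $d,d'\in\cD$. It is at most $N-1$ and can be much smaller. For example, if blocks are formed within $D$ given strata and each stratum has its own treated share, the dimension is at most $2D$.

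\begin{theorem}\label{thm:root}
Under Assumptions \ref{as:mom}--\ref{as:design}, let $\rho=\min\{1,\sqrt{\kappa D/m}+\sqrt{Dn}/m\}$.
\begin{enumerate}
\item[(i)] If $\cD$ has dimension at most $D$, then the design minimizing $\widehat U(g_d,K_d)$ has expected regret at most $C\Lambda\rho$ for every $F\in\cF(\kappa)$.
\item[(ii)] If $n\ge16D$, there are a covariate distribution, $D$ strata and a rule for forming blocks of four within them with the following property. The menu that chooses a treated share from $\{1/4,1/2,3/4\}$ in each stratum has $\cR_m(\cD)\ge c\rho$.
\end{enumerate}
\end{theorem}

For fixed $\Lambda$, the pilot size that guarantees a small regret $\epsilon$ over all menus of dimension $D$ is therefore of order
\[
\frac{\kappa D}{\epsilon^2}+\frac{\sqrt{Dn}}{\epsilon}.
\]
With one treated share to choose, the second term is of order $\sqrt n$. When the number of shares is proportional to $n$, the pilot must be comparable to the main wave.

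The lower bound is not special to one blocking rule.

\begin{corollary}\label{cor:block}
Under Assumptions \ref{as:mom} and \ref{as:waves}, fix $k\ge3$ and any blocking algorithm, and let $\cD$ be the menu of shares $p\in\{1/k,\dots,(k-1)/k\}$. Suppose that $\cX$ can be partitioned into cells of probability at most $1/J$ such that, with probability at least $1/2$, $I$ is blocked and $X_I,X_{I'}$ lie in the same cell. Then, for constants depending only on $k$,
\[
c\min\Big\{1,\sqrt{\frac\kappa m}+\frac{\sqrt J}m\Big\}\le\cR_m(\cD)\le C\min\Big\{1,\sqrt{\frac\kappa m}+\frac{\sqrt n}m\Big\}.
\]
If as many blocks as possible are formed at random within $J\le n/(2k)$ equally likely cells, the condition holds, and so does the upper bound with $\sqrt J$ in place of $\sqrt n$.
\end{corollary}

With $J=1$, only the term $\sqrt{\kappa/m}$ matters, in line with the role of kurtosis in \citet{cairafi}. As blocking becomes finer, the required pilot grows.

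\begin{remark}
Fine matching gives $J$ of order $n$, so that the two bounds agree. Let $X$ be uniform on a regular grid of mesh at most $n^{-1/r}$ in $[0,1]^r$, with $r$ fixed. Suppose that all units are blocked and $\E\|X_I-X_{I'}\|_1=O(n^{-1/r})$. A randomly shifted partition into cubes of side $\ell$ separates $x$ from $x'$ with probability at most $\|x-x'\|_1/\ell$. If $\ell$ is a large multiple of $n^{-1/r}$, some shift satisfies the condition of the corollary, and its cells have probability $O(1/n)$.
\end{remark}

\subsection{When Is the Balanced Allocation Preferred?}

One might hope to avoid these limits by leaving the menu, for instance by pooling the two waves or by using a nonlinear estimator. Let a \emph{two-wave procedure} consist of any assignment rule based on the pilot and the main-wave covariates, together with any estimator based on all of the data. Let $\bar\sigma^2(a)=\E[\Var(Y(a)\mid X)]$ and $\Sigma_*(F)=(\bar\sigma(1)+\bar\sigma(0))^2$.

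\begin{theorem}\label{thm:useless}
Under Assumptions \ref{as:mom} and \ref{as:waves}, let $n\to\infty$ with $m=o(\sqrt n)$. Let $P$ be uniform on $J$ points, where $m^2=o(J)$ and $J=o(n)$.
\begin{enumerate}
\item[(i)] For fixed $p\in(0,1)$, treat units independently with probability $p$. The post-stratified estimator satisfies, uniformly over $\cF(\kappa)$,
\[
n\E_F[(\widehat\theta-\theta)^2]\le\frac{\bar\sigma^2(1)}p+\frac{\bar\sigma^2(0)}{1-p}+o(1).
\]
\item[(ii)] Every two-wave procedure satisfies
\[
\sup_{F\in\cF(\kappa)}\big\{n\E_F[(\widehat\theta-\theta)^2]-\Sigma_*(F)\big\}\ge1-o(1),
\]
even if outcomes are known to take the values $\pm1$.
\end{enumerate}
\end{theorem}

By (i), an experimenter who knew the two numbers $\bar\sigma(1)$ and $\bar\sigma(0)$ could approach $\Sigma_*$ uniformly. The balanced allocation exceeds $\Sigma_*$ by at most $(\bar\sigma(1)-\bar\sigma(0))^2+o(1)\le1+o(1)$. By (ii), it is therefore asymptotically minimax regret. This is so even though the pilot may grow without bound and the outcomes may be binary.

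\section{Potential Solutions}\label{sec:sol}

\subsection{Using Baseline Covariates in Place of a Census}

The upper bounds use $P$ to compute $K_d$. For the square-root law, it is enough to observe the main-wave covariates before assignment. Let $m\le n$ and $q=m/(2n)$, and proceed as follows.

\begin{enumerate}
\item Mark each of the $n$ main-wave positions independently with probability $q$. If more than $m$ are marked, use a fixed design $d_0\in\cD$ and stop. Otherwise, form a virtual sample by placing distinct pilot units in the marked positions. Call its covariates $\bX^\circ$.
\item Choose $\widehat d$ to minimize
\[
\widehat T_d=\frac2{nq}\sum_i(Q_{iA_i^\circ,iA_i^\circ}+1)(Y_i^\circ)^2+\frac4{nq^2}\sum_{i\ne j}Q_{iA_i^\circ,jA_j^\circ}Y_i^\circ Y_j^\circ,
\]
where $Q=Q_d(\bX^\circ)$, the sums run over marked positions, and $(A_i^\circ,Y_i^\circ)$ are the arm and outcome of the pilot unit in position $i$.
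\item Draw assignments and weights from $\widehat d$ with input $\bX^\circ$, and apply them to the actual main wave, position by position.
\end{enumerate}

\begin{proposition}\label{prop:base}
Under Assumptions \ref{as:mom}--\ref{as:design}, let $\cD$ have dimension at most $D\ge1$. The estimator above is unbiased, and for every $P$ and $F\in\cF(\kappa)$,
\[
n\Var(\widehat\theta)-\min_{d\in\cD}V_d(F)\le C\Lambda\Big\{\sqrt{\frac{\kappa D}m}+\frac{\sqrt{Dn}}m+\sqrt{\frac mn}\Big\}.
\]
\end{proposition}

Surplus pilot units can be discarded to keep the last term small. For fixed $\kappa$, $D$ and $\Lambda$, regret can thus be made to vanish whenever $m/\sqrt n\to\infty$.

\subsection{Piloting in Matched Pairs}

An i.i.d.\ pilot contains informative pairs only by chance. If units can be recruited at chosen covariate values, such pairs can be built in, much as \citet{viviano} includes pairs of neighbors in a network pilot. For a block design and even $m$, make $m/2$ independent draws of $(X_I,X_{I'})$. For each draw, recruit units with these covariates, or a single unit if $I$ is not blocked. Assign both members of a pair to the \emph{same} arm, chosen by a fair coin.

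\begin{proposition}\label{prop:pair}
Under Assumption \ref{as:mom}, for any blocking algorithm with block size $k$, this pilot admits a rule for choosing $p\in\{1/k,\dots,(k-1)/k\}$ with expected regret at most $Ck\sqrt{\kappa/m}$.
\end{proposition}

The dependence on $n$ disappears. Note that this pilot differs from the usual matched-pair experiment, which puts the two members of a pair in opposite arms.

\subsection{Limits of Designing the Pilot}

Pairing works because a block design links each unit to only a few others. There is no such remedy for general designs. The next result adapts the Forrelation problem of \citet{aaronson}.

\begin{proposition}\label{prop:seq}
For each $n$, there are a covariate distribution and a menu of two designs with $\Lambda=3$ such that the following holds. Suppose that the experimenter may choose the covariates and arm of each pilot unit after seeing all earlier outcomes. If $m=o(\sqrt{n/\log n})$, the minimax regret over outcomes in $[-1,1]$ stays bounded away from zero.
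\end{proposition}

\section{Conclusion}\label{sec:conc}

For finite menus of stable, unbiased linear designs in which each design is sometimes best, we have determined how well an i.i.d.\ pilot can choose among them, up to constants and without a model for the outcomes. Heavy tails are one obstacle. Another is the fineness with which the main wave balances covariates, and in the worst case it requires a pilot of order $\sqrt n$. Researchers who plan a finely matched main wave and cannot afford such a pilot can run the pilot in matched pairs assigned to the same arm. The pilot size needed for nonlinear adjustments, and the best way to sample a pilot for a general menu, are not settled by our results.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:var} and Equation \eqref{eq:block}}\label{app:var}

Let $\bY\in\mathbb R^{2n}$ collect the main-wave potential outcomes, let $\tau_i=Y_i(1)-Y_i(0)$, and write $Q=Q_d(\bX)$. Given $\bX$ and $\bY$, the estimator has mean $n^{-1}\sum_i\tau_i$ and variance $\bY'Q\bY/n^2$. Hence $V_d=\E[T_d]-\theta^2$, where $T_d=n^{-1}(\bY'Q\bY+\sum_i\tau_i^2)$. Since $W_{i1}W_{i0}=0$, we have $Q_{i1,i0}=1$, which also shows that $\Lambda\ge1$. The products $Y_i(1)Y_i(0)$ therefore cancel:
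\begin{equation}\label{eq:T}
T_d=\frac1n\sum_{i,a}(Q_{ia,ia}+1)Y_i(a)^2+\frac1n\sum_{i\ne j}\sum_{a,b}Q_{ia,jb}Y_i(a)Y_j(b).
\end{equation}
Taking expectations, first given $\bX$, proves the formula for $V_d$. Also, $g_d\le2(\Lambda+1)\le4\Lambda$.

Let $Q^{\rm off}$ be $Q$ minus its $2\times2$ diagonal blocks. It is the difference of two matrices lying between $0$ and $\Lambda I$, so $\|Q^{\rm off}\|_\op\le\Lambda$. For a function $f$, put $\mathbf f_{ia}=f(X_i,a)$. Then
\[
|\ip f{K_df}|=n^{-1}\big|\E[\mathbf f'Q^{\rm off}\mathbf f]\big|\le2\Lambda\|f\|_2^2.
\]
By the Cauchy--Schwarz and Jensen inequalities, $\|K_d\|_2^2\le4\E\|Q\|_{\rm F}^2\le8n\Lambda^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

For a block design, put $p_1=p$ and $p_0=1-p$. Then $W_{ia}-\E[W_{ia}]=(A_i-p)/p_a$. Given the blocks, $\operatorname{Cov}(A_i,A_j)=-p(1-p)/(k-1)$ for distinct members of a block, and other pairs are uncorrelated. This gives $\|Q\|_\op\le\frac k{k-1}(\frac{1-p}p+\frac p{1-p})\le2k$ and
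\begin{equation}\label{eq:Kp}
g_p(z)=\frac2{p_a},\qquad K_p(z,z')=-\frac{4p(1-p)}{p_ap_b}B(x,x'),
\end{equation}
where $B(x,x')=\Prob(I\text{ blocked},X_I=x,X_{I'}=x')/\{P(x)P(x')\}$. The ratio $p(1-p)/(p_ap_b)$ equals $1/p_a-1$ if $a=b$ and $1$ otherwise. Equation \eqref{eq:block} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\lambda=4\Lambda$. Regret is unchanged if $V_d$ is replaced by
\[
U_d(F)=\E[g_d(Z)Y^2]+\ip\mu{K_d\mu}.
\]
We use only this form, the symmetry of $K_d$, and the bounds $|g_d|\le\lambda$ and $\|K_d\|_\op\le\lambda$. Both $U_d$ and the pilot depend on $F$ only through the law of $Y$ given $Z$, so we identify $F$ with that law. Note that $|\mu|\le1$ and $|U_d|\le2\lambda$.

We will use the usual two-point bound. Let two laws of the data be within total variation distance $1/2$, and let $\ell_+,\ell_-\ge0$ be losses on $\cD$ with $\ell_+(j)+\ell_-(j)\ge\delta$ for every $j$. Integrating against the minimum of the two laws shows that every rule satisfies
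\begin{equation}\label{eq:two}
\tfrac12\E_+[\ell_+(\widehat d)]+\tfrac12\E_-[\ell_-(\widehat d)]\ge\delta/4.
\end{equation}

\paragraph{Upper bound.} Fix $g$ and symmetric kernels $K,L$, and let $\Delta=\E[g(Z)Y^2]+\ip\mu{K\mu}$. The first sum in \eqref{eq:U} has standard deviation at most $\|g\|_\infty\sqrt{\kappa/m}$. By the Hoeffding decomposition, the second equals
\[
\ip\mu{L\mu}+\frac2m\sum_i\big\{\widetilde Y_i(L\mu)(Z_i)-\ip\mu{L\mu}\big\}+R,\qquad \E[R^2]\le\frac{2\E[L(Z,Z')^2Y^2Y'^2]}{m(m-1)}\le\frac{4\|L\|_2^2}{m^2}.
\]
The bias is at most $\|K-L\|_\square$. In the linear term, write $L=K+(L-K)$. The part due to $K$ has standard deviation at most $2\|K\|_\op/\sqrt m$. The part due to $L-K$ has mean absolute value at most $4\E|Y\,((L-K)\mu)(Z)|\le4\|K-L\|_\square$. Hence
\begin{equation}\label{eq:up}
\E|\widehat U(g,L)-\Delta|\le5\|K-L\|_\square+\frac{2\|L\|_2}m+\frac{\|g\|_\infty\sqrt\kappa+2\|K\|_\op}{\sqrt m}.
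\end{equation}
When $L=K$, the same argument bounds the root mean squared error by the right-hand side.

Fix $d_0\in\cD$. Estimate each $U_d-U_{d_0}$ by $\widehat U(g_d-g_{d_0},L_d)$, where $L_d$ attains $\Psi_m(K_d-K_{d_0})$, and choose the design with the smallest estimate. Regret is at most twice the largest error, and it is always at most $4\lambda$. Part (i) follows from \eqref{eq:up}.

\paragraph{Two priors.} The lower bound rests on the following lemma.

\begin{lemma}\label{lem:priors}
Let $K$ be a symmetric kernel. There are two priors, labelled $+$ and $-$, on the mean function $\eta(z)=\E[\xi\mid Z=z]$ of an outcome $\xi\in\{-1,1\}$, such that:
\begin{enumerate}
\item[(a)] the two marginal laws of a pilot $(Z_i,\xi_i)_{i\le m}$ are within total variation distance $1/2$;
\item[(b)] $\E_+\ip\eta{K\eta}-\E_-\ip\eta{K\eta}\ge\frac1{2\pi}\big\{\Psi_m(K)-\|K\|_\op\sqrt{2/m}\big\}$;
\item[(c)] under either prior, $\E[\eta]=0$, and for every symmetric kernel $K'$ and function $h$, the standard deviation of $\ip\eta{K'\eta}+\ip h\eta$ is at most $(2\|K'\|_\op+\|h\|_2)/\sqrt m$.
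\end{enumerate}
\end{lemma}

\begin{proof}
For kernels, write $\ip KM=\E[K(Z,Z')M(Z,Z')]$. Call a pair $(S_+,S_-)$ of positive semidefinite kernels \emph{feasible} if
\[
S_\pm(z,z)\le1\text{ for all }z,\qquad\|S_\pm\|_\op\le1/m,\qquad\|S_+-S_-\|_2\le1/m.
\]
Let $\omega$ be the maximum of $\ip K{S_+-S_-}$ over this compact set.

\emph{Step 1: $\omega\ge\Psi_m(K)-\|K\|_\op\sqrt{2/m}$.} The norm $\Psi_m$ is the infimal convolution of two norms on a finite-dimensional space, so its dual unit ball is the intersection of their dual balls. Thus $\Psi_m(K)=\ip KM$ for some $M$ with $\|M\|_2\le1/m$ that is a convex combination of kernels $f\otimes h$ with $|f|,|h|\le1$. Since $K$ is symmetric, we may symmetrize $M$. The identity
\[
\frac{f\otimes h+h\otimes f}2=\Big(\frac{f+h}2\Big)^{\otimes2}-\Big(\frac{f-h}2\Big)^{\otimes2}
\]
then gives $M=M_+-M_-$, where $M_\pm$ are positive semidefinite and $S=M_++M_-$ has diagonal at most one.

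The trace of $S$ is at most one, so fewer than $m$ of its eigenvalues exceed $1/m$. Let $\Pi$ be the orthogonal projection onto the span of the other eigenvectors. Then $\Pi M_\pm\Pi\preceq\Pi S\Pi\preceq S$ and $\|\Pi S\Pi\|_\op\le1/m$. The map $M\mapsto\Pi M\Pi$ is an orthogonal projection for $\|\cdot\|_2$, so both $\Pi M\Pi$ and $M-\Pi M\Pi$ have Hilbert--Schmidt norm at most $1/m$. Hence $(\Pi M_+\Pi,\Pi M_-\Pi)$ is feasible. Finally, $M-\Pi M\Pi$ has rank at most $2m$. Its trace norm is therefore at most $\sqrt{2/m}$, and $|\ip K{M-\Pi M\Pi}|\le\|K\|_\op\sqrt{2/m}$.

\emph{Step 2: construction.} Fix a feasible pair attaining $\omega$. Under prior $\pm$, draw a centered Gaussian field $G$ with covariance $S_\pm/2$. Given $G$, the outcome of a unit at $z$ is
\[
\xi=\operatorname{sign}\big(G(z)+v(z)\varepsilon\big),\qquad v(z)^2=1-S_\pm(z,z)/2\ge1/2,
\]
where $\varepsilon$ is standard normal and independent across units. Thus $\eta(z)=2\Phi(G(z)/v(z))-1$, where $\Phi$ is the standard normal distribution function.

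\emph{Step 3: proof of (a).} Given $Z_1,\dots,Z_m$, the variables $G(Z_i)+v(Z_i)\varepsilon_i$ are jointly Gaussian. Their covariance matrices $\Sigma_\pm$ have unit diagonal and off-diagonal entries $S_\pm(Z_i,Z_j)/2$, and $\Sigma_\pm\succeq I/2$. The sum of the two Kullback--Leibler divergences between these laws is
\[
\tfrac12\big\|\Sigma_-^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_+^{-1/2}\big\|_{\rm F}^2\le2\|\Sigma_+-\Sigma_-\|_{\rm F}^2.
\]
Its expectation over the $Z_i$ is at most $m^2\|S_+-S_-\|_2^2/2\le1/2$. Taking signs cannot increase the divergence, and Pinsker's inequality gives (a).

\emph{Step 4: proof of (b).} The arcsine formula for Gaussian signs gives
\[
\E_\pm[\eta(z)\eta(z')]=\frac2\pi\arcsin\big(S_\pm(z,z')/2\big)
\]
for all $z,z'$, including $z=z'$. We use the maximality of $\omega$ to control the nonlinear terms.

Let $\circ$ denote the entrywise product, and let $T$ be positive semidefinite with diagonal at most one. Write $T=\sum_l t_l\otimes t_l$, so that $\sum_lt_l^2\le1$. Then $T\circ S_\pm$ is positive semidefinite, and
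\[
\ip f{(T\circ S_\pm)f}=\sum_l\ip{t_lf}{S_\pm(t_lf)}\le\|f\|_2^2/m.
\]
Since also $|T|\le1$ entrywise, the pair $(T\circ S_-,T\circ S_+)$ is feasible. Hence $\ip K{T\circ(S_+-S_-)}\ge-\omega$. The difference of entrywise powers $S_+^{\circ j}-S_-^{\circ j}$ is a sum of $j$ kernels $T\circ(S_+-S_-)$, with $T=S_+^{\circ i}\circ S_-^{\circ(j-1-i)}$ of the type just considered. So $\ip K{S_+^{\circ j}-S_-^{\circ j}}\ge-j\omega$.

Now $\arcsin x=\sum_{j\ge1}c_jx^j$, with $c_1=1$, $c_j\ge0$ and $\sum_jjc_j2^{1-j}=2/\sqrt3$. Therefore
\[
\ip K{\arcsin(S_+/2)-\arcsin(S_-/2)}\ge\frac\omega2\Big(1-\sum_{j\ge2}jc_j2^{1-j}\Big)=\frac\omega2\Big(2-\frac2{\sqrt3}\Big)\ge\frac\omega4.
\]
Together with Step 1, this proves (b).

\emph{Step 5: proof of (c).} By symmetry, $\E[\eta]=0$. The derivative of $\eta(z)$ with respect to $G(z)$ is at most $2/\sqrt\pi$. The gradient of $\ip\eta{K'\eta}+\ip h\eta$ with respect to $G$ thus has norm at most $(2/\sqrt\pi)(2\|K'\|_\op+\|h\|_2)$. The covariance operator of $G$ has norm at most $1/(2m)$. The Gaussian Poincar\'e inequality bounds the variance by the product of this norm and the expected squared norm of the gradient.
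\end{proof}

\paragraph{The term $\Psi_m$.} Let $d\ne d'$ attain $\Psi_m(\cD)$. Let $F_0$ and $F_1$ be distributions at which $d$ and $d'$, respectively, are best by margin $\gamma$. We may assume that their outcomes lie in $[-1,1]$: replacing $Y$ by a variable with values $\pm\E[Y^2\mid Z]^{1/2}$ and the same conditional mean changes no $U_e$. Let $F_t=(1-t)F_0+tF_1$, with mean function $\mu_t$.

Apply Lemma \ref{lem:priors} to $K=K_d-K_{d'}$. Put $s^2=\gamma/(8\lambda)$, which is at most one. For $t\in[0,1]$, consider the outcome $Y=(Y_t+s\xi)/2\in[-1,1]$, where $Y_t$ has law $F_t$ and is independent of $\xi$ given $Z$ and $\eta$. For this outcome,
\[
4U_e=U_e(F_t)+s^2\big\{\E[g_e(Z)]+\ip\eta{K_e\eta}\big\}+2s\ip{g_e\mu_t+K_e\mu_t}\eta.
\]
By (c), $U_e$ has prior standard deviation at most $C\lambda/\sqrt m$. The prior means of $4U_e$ are $r_e(t)\pm u_e$, where
\[
u_e=\frac{s^2}2\big\{\E_+\ip\eta{K_e\eta}-\E_-\ip\eta{K_e\eta}\big\}
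\]
and $r_e(t)-U_e(F_t)$ is a constant of absolute value at most $2\lambda s^2=\gamma/4$. In particular, $d$ uniquely minimizes $r_e(0)$ and $d'$ uniquely minimizes $r_e(1)$.

We next choose $t$ so that two designs with well-separated values of $u_e$ tie for best. The values $u_e$ lying between $u_{d'}$ and $u_d$ leave a gap of length at least $\delta=|u_d-u_{d'}|/(N-1)$. Split $\cD$ into two groups at this gap, with $d$ and $d'$ in different groups. The difference between the two group minima of $r_e(t)$ is continuous and changes sign on $[0,1]$. At a zero $t$, there are two minimizers $e,e'$ of $r(t)$ with $u_e-u_{e'}\ge\delta$. Fix this $t$, and let $\ell_\pm(j)=r_j\pm u_j-\min_i(r_i\pm u_i)$. For every design $j$,
\[
\ell_+(j)+\ell_-(j)\ge(r_j+u_j-r_{e'}-u_{e'})+(r_j-u_j-r_e+u_e)\ge\delta.
\]
The pilot is a randomized function of $(Z_i,\xi_i)_{i\le m}$, so (a) and \eqref{eq:two} apply. Under prior $\pm$, the actual regret of any design differs from $\ell_\pm/4$ by at most $2\max_i|U_i-\E_\pm[U_i]|$, whose mean is at most $CN\lambda/\sqrt m$. By (b), the equal mixture of the two priors gives every rule a Bayes regret of at least
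\begin{equation}\label{eq:low1}
c_1\Psi_m(\cD)-C_1m^{-1/2},
\end{equation}
where $c_1,C_1>0$ depend only on $N$, $\lambda$ and $\gamma$.

\paragraph{The term $m^{-1/2}$.} Each $\phi_e(t)=U_e(F_t)$ is a polynomial of degree at most two, with $|\phi_e'|\le5\lambda$ and $|\phi_e''|\le8\lambda$ on $[0,1]$. Put $t_0=\gamma/(20\lambda)$. Then $d$ is the only best design on $[0,t_0]$, and $d'$ is the only best design on $[1-t_0,1]$.

Let $f=\min_e(\phi_e-\phi_d)$. It is piecewise quadratic, vanishes on $[0,t_0]$, and has $f(1)\le-\gamma$. It has at most $N^2$ breakpoints, at which $f'$ can only jump down. Let $\Gamma$ be the total size of these jumps. On each piece, $f=\alpha_0+\alpha_1t+\alpha_2t^2$ with $\alpha_0\ge0$, because $d$ is best at $t=0$. Hence $f'-2f/t=-\alpha_1-2\alpha_0/t$ is nondecreasing on each piece. It follows that $f'-2f/t\ge-\Gamma$, that is, $(f/t^2)'\ge-\Gamma/t^2$. Integrating from $t_0$ to $1$ gives $\Gamma\ge\gamma t_0$.

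So at some $t_*\in[t_0,1-t_0]$, there are two best designs $e,e'$ with $\phi_{e'}'(t_*)-\phi_e'(t_*)\ge\zeta:=\gamma t_0/N^2$. For $0<h\le\min\{t_0/2,\zeta/(32\lambda)\}$, the regrets of any design $j$ at $F_{t_*+h}$ and $F_{t_*-h}$ sum to at least
\[
\phi_j(t_*+h)+\phi_j(t_*-h)-\phi_e(t_*+h)-\phi_{e'}(t_*-h)\ge\zeta h-16\lambda h^2\ge\zeta h/2.
\]
Revealing the mixture labels shows that the Kullback--Leibler divergence between the two pilots is at most $16mh^2/t_0^2$. Take $h$ to be a small multiple of $m^{-1/2}$. Then \eqref{eq:two} gives a prior with Bayes regret at least $c_2m^{-1/2}$, where $c_2>0$ depends only on $N$, $\lambda$ and $\gamma$. A convex combination of this bound and \eqref{eq:low1} proves (ii).

For (iii), we have $\mu_t=0$. In the last paragraph, multiply the outcome by $\sqrt\kappa$ times an independent Bernoulli$(1/\kappa)$ variable. The first two conditional moments are unchanged, and the fourth is at most $\kappa$. The bound on the divergence falls by a factor $\kappa$, so we may take $h$ to be a small multiple of $\min(1,\sqrt{\kappa/m})$. \qed

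\medskip
Note that the proof gives a single prior under which every rule has Bayes regret at least the stated lower bound.

\subsection{Proof of Theorem \ref{thm:root}(i)}

Fix $d_0$, and let $e_d$ be the error of $\widehat U(g_d,K_d)-\widehat U(g_{d_0},K_{d_0})$ as an estimate of $V_d-V_{d_0}$. By Proposition \ref{prop:var} and the mean square form of \eqref{eq:up},
\[
\E[e_d^2]\le C\Lambda^2(\kappa/m+n/m^2).
\]
For each pilot, $e_d$ is a linear function of $\psi_d=Q_d(\cdot)-Q_{d_0}(\cdot)$. Represent the $\psi_d$ in coordinates on their span, whose dimension is at most $D$. By the theorem of \citet{kw}, there are probability weights $\alpha_d$ such that $\psi_d'(\sum_j\alpha_j\psi_j\psi_j')^{-1}\psi_d\le D$ for every $d$. These weights do not depend on the pilot. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:kw}
\max_de_d^2\le D\sum_j\alpha_je_j^2.
\end{equation}
Regret is at most $2\max_d|e_d|$ and at most $C\Lambda$. Taking expectations completes the proof. \qed

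\subsection{Proof of Corollary \ref{cor:block}}

The upper bound follows from Theorem \ref{thm:root}(i). For the lower bound, the margin condition holds with $\mu=0$ and $\gamma=4/k^2$, by the remark after Theorem \ref{thm:main}.

Let $M(z,z')$ be the indicator that $a=b=1$ and that $x,x'$ lie in the same cell. Then $\|M\|_2\le1/(2\sqrt J)$. Moreover, $M$ is the average of $f\otimes f$, where $f$ vanishes on the control arm and equals an independent random sign on each treated cell. For all kernels $K$ and $L$, we therefore have $|\ip KM|\le\|K-L\|_\square+\|L\|_2\|M\|_2$. Take $K=K_{1/k}-K_{2/k}$. By \eqref{eq:Kp}, $|\ip KM|$ is $k/2$ times the probability that $I$ is blocked and shares a cell with $I'$. Hence
\begin{equation}\label{eq:psi}
\Psi_m(\cD)\ge\tfrac12\min\{1,\sqrt J/m\},
\end{equation}
and Theorem \ref{thm:main}(iii) applies.

Under random blocking within $J\le n/(2k)$ equally likely cells, fewer than $Jk$ units are left out. So $I$ is blocked with probability $\beta\ge1/2$. Also, $B=\beta J$ on pairs in the same cell and $B=0$ otherwise. By \eqref{eq:Kp}, $\|K_p\|_2\le4k\sqrt J$. Take $L=K$ in the definition of $\Psi_m$ and apply Theorem \ref{thm:main}(i). \qed

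\subsection{Proof of Theorem \ref{thm:root}(ii)}

Let each stratum consist of $J=\lfloor n/(16D)\rfloor$ covariate values, with all $DJ$ values equally likely. Form as many blocks of four as possible, at random, among units with the same value. A unit is blocked with probability $\beta\ge1-3DJ/n\ge1/2$, which does not depend on its covariate. Up to a term common to all designs, the variance is
\[
\frac1D\sum_{s=1}^D\sum_a\frac{\E[Y(a)^2-\beta\mu(X,a)^2\mid\text{stratum }s]}{p_{s,a}},
\]
where $p_{s,a}$ is the share of arm $a$ in stratum $s$. Regret is thus the average of $D$ separate regrets.

Consider the problem in one stratum, conditioning the law of $Z$ on that stratum. It has the form used in the proof of Theorem \ref{thm:main}, with three designs and $\lambda=8$. Indeed, we may take $g(z)=2/p_{s,a}$ and let $K$ act as multiplication by $-\beta g$. The margin is $1/4$ at distributions with $\mu=0$, and the computation leading to \eqref{eq:psi} applies. For a pilot of size $m'=2\lceil m/D\rceil$ from this stratum, there is therefore a prior with Bayes regret at least $c\min\{1,\sqrt{\kappa/m'}+\sqrt J/m'\}$. This is at least a constant times $\rho$: if $m<D$ then $m'=2$, and otherwise $m'\le4m/D$ and $J\ge n/(32D)$.

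Draw the outcome distributions of the strata independently from this prior. Observations from other strata then carry no information about stratum $s$. By Markov's inequality, at most $m'$ pilot units fall in stratum $s$ with probability at least $1/2$. Having fewer observations cannot lower the Bayes regret. Averaging over strata completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:useless}}

\emph{Part (i).} The post-stratified estimator estimates each arm's mean by the average of its cell means over nonempty cells, and by zero if there are none. Consider the treated arm. Let $n_j$ be its count in cell $j$, and let $R$ be the number of nonempty cells. Fix $\epsilon\in(0,1/2)$. Since $J=o(n)$,
\[
\Prob(R<(1-\epsilon)J)\le2^J(1-p\epsilon)^n=o(1/n).
\]
Given covariates and assignments, the squared error has bounded mean, so this event is negligible.

On its complement, split the error into two terms. The first comes from averaging the true cell means over nonempty cells only. Given $R$, these cells are a simple random sample, so the mean square of this term is at most
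\[
C\,\E[J-R]/J^2\le Ce^{-np/J}/J=o(1/n).
\]
The second is the average noise, with conditional variance $R^{-2}\sum_{j:n_j>0}\Var(Y(1)\mid X=j)/n_j$. For $l\ge1$, we have $1/l\le1/(l+1)+3/\{(l+1)(l+2)\}$. Since $n_j$ is binomial, this gives
\[
\E[\ind\{n_j>0\}/n_j]\le\frac J{np}+\frac{3J^2}{(np)^2}.
\]
The second term thus has mean square at most $(1+o(1))\bar\sigma^2(1)/\{(1-\epsilon)^2np\}$. The control arm is handled in the same way. The two noise terms are conditionally independent and centered. Letting $\epsilon\to0$ proves (i).

\emph{Part (ii).} Let $\delta=(mn)^{-1/4}$, so that $m\delta^2\to0$ and $\delta^{-2}=o(n)$. Define a prior for each $a\in\{0,1\}$ as follows. The outcome $Y(a)\in\{-1,1\}$ is independent of $X$ with mean $h$, where $h$ has density $\delta^{-1}\cos^2(\pi h/(2\delta))$ on $[-\delta,\delta]$. The other outcome is $Y(1-a)=\varsigma(X)$, where the $\varsigma(x)$ are independent random signs. Under both priors, $\Sigma_*\le1$.

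Under either prior, the pilot is within total variation distance $m^2/J+C\delta\sqrt m=o(1)$ of a pilot whose outcomes are independent random signs. Let $n_a$ be the number of main-wave units assigned to arm $a$, and let $\E_a$ denote expectation under prior $a$. Since $n_0+n_1=n$, it follows that $\E_0[n_0]+\E_1[n_1]\le n(1+o(1))$.

Given $a$ and $\varsigma$, we have $\theta=\pm h$ plus a constant. The score for $h$ is a sum of martingale differences, one for each unit assigned to arm $a$ in either wave. The Fisher information is therefore the expected number of such units divided by $1-h^2$. The van Trees inequality \citep{gill} bounds the Bayes risk below by the reciprocal of the average Fisher information plus the information of the prior, which here is $\pi^2/\delta^2$. Thus
\[
\E_a[(\widehat\theta-\theta)^2\mid\varsigma]\ge\Big\{\frac{\E_a[n_a\mid\varsigma]+m}{1-\delta^2}+\frac{\pi^2}{\delta^2}\Big\}^{-1}.
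\]
Averaging over $\varsigma$ and $a$, Jensen's inequality gives a Bayes risk of at least $(2-o(1))/n$. \qed

\subsection{Proof of Proposition \ref{prop:base}}

By Chebyshev's inequality, more than $m$ positions are marked with probability at most $2/m$. This event is independent of the data and contributes at most $C\Lambda/m$ to $n\Var(\widehat\theta)$. We may therefore analyze the procedure as if enough pilot units were always available. The virtual sample is then i.i.d.\ and independent of the marks and pilot arms. Let $\bY^\circ$ be its potential outcomes, and define $T_d$ by \eqref{eq:T} on this sample, so that $\E[T_d]=V_d+\theta^2$.

Given everything except the final draw, $\widehat\theta$ has mean $n^{-1}\sum_i\tau_i$. Hence it is unbiased, and $n\Var(\widehat\theta)=n^{-1}\E[\bY'Q_{\widehat d}(\bX^\circ)\bY]+\Var(\tau_1)$. Replacing $\bY$ by $\bY^\circ$ changes this by at most
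\[
\frac\Lambda n\E\big[\|\bY-\bY^\circ\|\,\|\bY+\bY^\circ\|\big]\le\frac\Lambda n\sqrt{4nq\cdot8n}=4\Lambda\sqrt{m/n}.
\]
After the replacement, it equals $\E[T_{\widehat d}]-\theta^2$.

Let $\xi_{ia}=2/q$ if position $i$ is marked and its pilot unit is in arm $a$, and let $\xi_{ia}=0$ otherwise. These variables have mean one and are independent across $i$. For any numbers $c_0,c_1$, we have $\Var(\sum_a\xi_{ia}c_a)\le(2/q)\sum_ac_a^2$. The statistic $\widehat T_d$ is \eqref{eq:T} with the terms of the first sum multiplied by $\xi_{ia}$ and those of the second by $\xi_{ia}\xi_{jb}$. Expanding in $\xi_{ia}-1$ gives
\[
\E[(\widehat T_d-T_d)^2]\le C\Big\{\frac{\Lambda^2\kappa}{nq}+\frac{\E\|Q^{\rm off}\bY^\circ\|^2}{n^2q}+\frac{\E\|Q\|_{\rm F}^2}{n^2q^2}\Big\}\le C\Lambda^2\Big(\frac\kappa m+\frac n{m^2}\Big).
\]
Here we used $\E[Y_i^\circ(a)^2\mid\bX^\circ]\le1$, and the fact that $(Q^{\rm off}\bY^\circ)_{ia}$ does not involve the outcomes of unit $i$.

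Finally, let $e_d=(\widehat T_d-T_d)-(\widehat T_{d_0}-T_{d_0})$. It is linear in $Q_d(\cdot)-Q_{d_0}(\cdot)$, so \eqref{eq:kw} applies. The result follows from $T_{\widehat d}\le\min_dT_d+2\max_d|e_d|$ and $\E[\min_dT_d]\le\min_d\E[T_d]$. \qed

\subsection{Proof of Proposition \ref{prop:pair}}

For each draw, let $Y$ and $Y'$ be the two outcomes, with $Y'=0$ if there is a single unit, and let $A$ be the common arm. The variable $2\,\ind\{A=a\}(Y^2-YY')$ has mean $s^2(a)$ and second moment at most $4(\kappa+1)$. Its average over the $m/2$ draws estimates $s^2(a)$ with mean absolute error at most $C\sqrt{\kappa/m}$. Choose $p$ to minimize the resulting estimate of \eqref{eq:block}. Since $1/p$ and $1/(1-p)$ are at most $k$, regret is at most $2k$ times the sum of the two absolute errors. \qed

\subsection{Proof of Proposition \ref{prop:seq}}

Let $J$ be the power of two with $n\le J<2n$, and let $P$ be uniform on $2J$ points. For a $J\times J$ Hadamard matrix $H$, put
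\[
O=\frac1{\sqrt J}\begin{pmatrix}0&H\\H'&0\end{pmatrix}.
\]
This matrix is symmetric and orthogonal. It has zero diagonal, and its entries are $0$ or $\pm J^{-1/2}$.

Design $d_\pm$ uses weights $w_i=2(2A_i-1)$, where $2A_i-1$ is the sign of the $i$th coordinate of a centered Gaussian vector with unit variances. Two distinct coordinates have covariance $\pm O(X_i,X_j)/2$ if $X_i$ and $X_j$ each occur only once in the sample, and zero otherwise. In the first case, the signs have covariance $\pm c_JO(X_i,X_j)$, where
\[
c_J=(2\sqrt J/\pi)\arcsin\{1/(2\sqrt J)\}\in[1/\pi,1/3].
\]
A principal submatrix of $O$ has norm at most one, so $\Lambda=3$ is valid. If $Y(0)=0$ and $Y(1)=y(X)$ for a vector $y\in[-1,1]^{2J}$, then \eqref{eq:T} gives
\[
V_{d_+}-V_{d_-}=2c_J(n-1)(1-1/J)^{n-2}\,\frac{y'Oy}{(2J)^2}=b_n\frac{y'Oy}J,
\]
where $b_n$ lies between two positive constants.

Under prior $\pm$, draw $G\sim N(0,I\pm O/2)$ and set $y(x)=2\Phi(G(x))-1$. The arcsine formula gives $\pm\E_\pm[y'Oy]\ge J/\pi$. The Gaussian Poincar\'e inequality gives $\Var_\pm(y'Oy)\le CJ$. By \eqref{eq:two}, it suffices to show that the two laws of the pilot approach each other in total variation. We may reveal $G(x)$ whenever the experimenter samples $x$, and assume that no point is sampled twice.

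Work under either prior. Given the first $t\le m$ observations, at a set of points $S$, the value $G(x)$ at $x\notin S$ is normal with some mean $b_t(x)$ and variance $1-v_t(x)$, where
\[
v_t(x)=\tfrac14O_{xS}(I\pm O_{SS}/2)^{-1}O_{Sx}\le m/J.
\]
For fixed $x$, stop the process $b_t(x)$ just before $x$ is sampled. The stopped process is a martingale with conditionally Gaussian increments, whose variances are the increments of $v_t(x)$. It is therefore sub-Gaussian with variance proxy $m/J$, and
\[
\E\big[\max_{x\notin S}b_t(x)^2\big]\le C(m/J)\log J.
\]
For $v\le1/2$, the Kullback--Leibler divergence of $N(b,1-v)$ from $N(0,1)$ is at most $(b^2+v^2)/2$. By the chain rule, the divergence of the pilot from its law under $G\sim N(0,I)$ is at most $Cm^2(\log J)/J$ for large $n$. This tends to zero under both priors, and Pinsker's inequality completes the proof. \qed

\end{document}
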